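# Almost All Linear Codes over Fields of Order at Least Seven Are Determined by Their Second-Order Weight Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order weight distribution of a linear code counts its pairs of codewords up to monomial maps. It is shown that this distribution typically determines the code. For every fixed field of order $q\ge7$ and every fixed rate in $(0,1)$, all but a vanishing fraction of the linear codes of length $n\to\infty$ are monomially equivalent to every linear code with the same second-order weight distribution. The order cannot be lowered, since almost every code shares its ordinary weight distribution with $q^{\Omega(n^2)}$ inequivalent codes. For the remaining fields, determination is proved at order three for $q=4,5$ and at order four for $q=2,3$.

## I. Introduction

The weight distribution is the most familiar invariant of a linear code, but it does not identify the code. A finer invariant was introduced by Yang [1] in order to compute second moments of code ensembles. The *second-order weight* of a pair $(u,v)\in\mathbb F_q^n\times\mathbb F_q^n$ is the histogram of the ratios $v_i/u_i\in\mathbb F_q\cup\{\infty,0/0\}$. The *second-order weight distribution* of a code counts its pairs of codewords with each histogram. For $q=2$ it is the biweight distribution [2], and for $q\ge3$ it refines the joint weight distribution. Yang proved a MacWilliams identity for it, computed its average for several ensembles, and left the significance of these distributions for future work.

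How much does this invariant know about an individual code? It does not always know everything. The binary codes $e_8\oplus e_8$ and $d_{16}^+$ have the same biweight enumerator [3], and examples for related enumerators appear in [4]. An $[n,k]$ code is trivially determined by the analogous distribution of order $k$, and a completeness result of unbounded order for matroids is announced in [5]. We know of no earlier result showing that a bounded order suffices for a positive proportion of long codes of fixed rate.

The corresponding questions for graphs are well known: is almost every graph determined by its spectrum [6], or by its Tutte polynomial [7]? A proof for the generalized spectrum was recently given by Xiang [8]. The difficulty in such questions is that only the first object is random. Its competitor is arbitrary and may be built from it.

In this paper we prove that, for fixed $q\ge7$ and fixed rate, almost every linear code is determined by its second-order weight distribution. For smaller fields we prove the same at order three or four. The proof examines $\Theta(n)$ codewords of nearly minimum weight. The distribution gives the second-order weights of their pairs, without saying which pair has which weight. We recover the labels, then the supports, then the symbols, and finally remove the remaining errors. The proof relies on the refinement introduced in [1]: for words of given weights, the second-order weight spreads over about $n^{(q-1)/2}$ values, which far exceeds the number of pairs exactly when $q\ge7$.

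The plan of recovering labels before applying rigidity goes back to Boutin and Kemper [9], who reconstruct generic real point configurations from unlabeled distances. Their algebraic genericity is not available here. Two-dimensional subcodes are also used in algorithms for code equivalence [10], where both codes are given explicitly. The resemblance between the low-weight words of a random code and independent samples is studied in [11], [12].

Section II states the results. Section III develops the properties of low-weight codewords that we need. Section IV treats $q\ge7$, Section V treats the smaller fields, and Section VI concludes. Two auxiliary lemmas are proved in the Appendix.

We write $\mathrm w$ for Hamming weight, $\mathrm d$ for Hamming distance, and $H_q$ for the $q$-ary entropy function. Shannon entropies are in nats. A *monomial map* permutes the coordinates and multiplies them by nonzero scalars, and two codes are *equivalent* if such a map carries one onto the other. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm tr}$. "Whp" means with probability tending to one as $n\to\infty$.

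## II. Codes Determined by Weight Distributions

**Definition 2.1.** The *$r$th-order weight* $\mathrm w_r(u^1,\dots,u^r)$ records, for each orbit of $\mathbb F_q^*$ on $\mathbb F_q^r$, the number of $i$ with $(u_i^1,\dots,u_i^r)$ in that orbit. The *$r$th-order weight distribution* of a linear code $C$ counts the tuples in $C^r$ of each such weight. The code is *$r$-determined* if every linear code in $\mathbb F_q^n$ with the same distribution is equivalent to $C$.

This distribution determines $|C|$ and all distributions of lower order. Throughout, $q$ and $R\in(0,1)$ are fixed, and $k/n\to R$.

**Theorem 2.2.** *If $q\ge7$, a uniformly random $k$-dimensional subspace of $\mathbb F_q^n$ is $2$-determined whp.*

**Theorem 2.3.** *Such a subspace is $3$-determined whp if $q\in\{4,5\}$, and $4$-determined whp if $q\in\{2,3\}$.*

**Proposition 2.4.** *For every $q$, such a subspace whp shares its ordinary weight distribution with $q^{\Omega(n^2)}$ pairwise inequivalent codes.*

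We make two reductions. First, we work with the kernel $\mathcal C$ of a uniformly random $(n-k)\times n$ matrix. This matrix has full rank whp, and given that event, $\mathcal C$ is uniform.

Second, the $r$th-order distribution of $C$ determines that of $C^\perp$. For $r=2$ this is the MacWilliams identity of [1, Sec. II]. For general $r$ it follows by Poisson summation over $C^r$, because the Fourier transform on $\mathbb F_q^r$ preserves invariance under scalars. Duals of equivalent codes are equivalent, so we may replace $R$ by $1-R$.

*Proof of Proposition 2.4:* Assume $R\le1/2$, and let $A_i$ be the number of codewords of weight $i$. Nonproportional vectors belong to $\mathcal C$ pairwise independently, so $\operatorname{Var}A_i\le(q-1)EA_i$. Hence whp $|A_i-EA_i|\le n\sqrt{EA_i}$ for all $i$. The number of integer sequences obeying these inequalities is at most $q^{(\kappa+o(1))n^2}$, where
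$$\kappa=\frac12\int_0^1\max\{H_q(x)-1+R,\,0\}\,dx<\frac R2\le R(1-R).$$
There are at least $q^{k(n-k)}$ codes, and each equivalence class has $q^{o(n^2)}$ members. The claim follows. ∎

## III. Light Codewords of Random Linear Codes

From now on $R\ge1/2$. Let $K$ be a sufficiently large constant depending on $q$ and $R$. Let $\Lambda$ be the set of vectors of weight $w$ or $w+1$, where $w$ is the least integer with
$$\mu:=|\Lambda|q^{k-n}\ge Kn.$$
We call these vectors *light*. We have $\mu=\Theta(n)$ and $w/n\to\delta$, where $H_q(\delta)=1-R$. Since $H_q(1/2)>1/2$, we have $0<\delta<1/2$. Each of the two weights accounts for a proportion of $\Lambda$ bounded away from zero.

Let $\sigma$ be the uniform measure on $\Lambda$. Let $\pi$ be the law on $\mathbb F_q$ with $\pi(0)=1-w/n$ and equal masses elsewhere. Then $\sigma\le O(\sqrt n)\,\pi^n$.

Let $X$ contain one representative of each class of proportional light codewords, and put $N=|X|$. For every $\mathcal A\subseteq\Lambda^t$,
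$$E\,\#\{\text{linearly independent tuples in }\mathcal A\cap\mathcal C^t\}\le\mu^t\sigma^t(\mathcal A).\tag{1}$$

We change the dimension one step at a time, as in the analysis of linear hashing [13]. Let $h_1,\dots,h_{n-k}$ be the parity checks, and let $\mathcal C_j$ be the kernel of the first $j$. Put
$$K_j=\frac{|\Lambda|}{nq^j},\qquad \nu_j(f)=\frac1{nK_j}\sum_{x\in\mathcal C_j\cap\Lambda}f(x),\qquad \nu=\nu_{n-k}.$$
Thus $K_j\ge K$ and $\nu_0=\sigma$.

**Lemma 3.1.** *There are $c>0$, independent of $K$, and $t_*=\Omega(n)$ such that each of the following has probability at least $1-e^{-cn}$ for large $n$.*

*(a) Any $t_*$ distinct words of $X$ are linearly independent.*

*(b) For a given $f:\Lambda\to\mathbb C$ with $|f|\le1$, we have $|\nu_j(f)-\sigma(f)|\le6K_j^{-1/4}$ for all $j$.*

*Proof:* As in [14], we use the fact that sums of light words are rarely light. The largest atom of $\pi*\pi$ is smaller than $\pi(0)$ by a positive constant. By Hoeffding's inequality, independent uniform $u,u'\in\Lambda$ therefore satisfy $P\{v+u+u'\in\Lambda\}\le e^{-c_0n}$ for every $v$, with $c_0=c_0(q,R)\in(0,1)$.

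So for $s\ge3$, at most $|\Lambda|^{s-1}e^{-c_0n}$ tuples in $\Lambda^s$ have sum zero. A minimal dependent set of $s$ lines yields at least $s!$ such tuples, each of rank $s-1$. For $t\le nK_j$, the expected number of these sets in $\mathcal C_j$ with $3\le s\le t$ is thus at most $(enK_j/t)^te^{-c_0n}$.

Let $t_j$ be the largest even integer at most $c_0n/(4\ln K_j)$, or $2$ if that is larger. If $t_j>2$, the last bound at $t=t_j$ is at most $e^{-c_0n/2}$ for large $K$. Hence, except with probability $ne^{-c_0n/2}$, any $t_j$ pairwise nonproportional light words of $\mathcal C_j$ are independent, for every $j$. This gives (a) with $t_*=t_{n-k}$.

Condition on a code $\mathcal C_j$ with this property and with $\nu_j(1)\le2$. Group its light words by lines. Then $nK_j(\nu_{j+1}(f)-\nu_j(f))$ is a sum of at most $2nK_j$ variables that are centered, bounded by $q^2$, and $t_j$-wise independent. Its $t_j$th absolute moment is the same as under full independence, hence at most $(B_qt_jnK_j)^{t_j/2}$ for a constant $B_q$. Therefore
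$$P\{|\nu_{j+1}(f)-\nu_j(f)|>K_j^{-1/4}\}\le(B_qK_j^{-1/2})^{t_j/2}\le K_j^{-t_j/8}\le e^{-c_0n/64}.$$
Apply this inductively to both $f$ and $1$, and use $\sum_{i<j}K_i^{-1/4}\le6K_j^{-1/4}$. ∎

In particular, whp $N=\Theta(n)$ and $N\ge3t_*$. The next lemma says that a small set with a short description contains few light codewords. It follows at once from (1).

**Lemma 3.2.** *Let sets $S(\omega,\mathbf u)\subseteq\Lambda$ of measure at most $p$ be specified in advance, where $\mathbf u\in\Lambda^s$ and $\omega$ takes at most $e^L$ values. Let $s+t\le t_*$. The probability that Lemma 3.1(a) holds and $X$ contains distinct words $u^1,\dots,u^s,v^1,\dots,v^t$ with all $v^j$ in one set $S(\omega,\mathbf u)$ is at most*
$$e^L\mu^s(e\mu p/t)^t.$$

We take $s=0$ unless stated otherwise.

**Lemma 3.3.** *Whp the following hold, with uniform implied constants.*

*(a) Each of the two weights, together with any prescribed values on any three coordinates, occurs in $\Omega(n)$ light codewords.*

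*(b) For distinct $x,x'\in X$, each element of $\mathbb F_q^2$ equals $(x_i,x_i')$ for $\Omega(n)$ indices $i$.*

*(c) Every proper subspace of $\mathcal C$ misses $\Omega(n)$ words of $X$.*

*Proof:* Part (a) follows from Lemma 3.1(b). Part (b) follows from (1) and Hoeffding's inequality. For (c), we bound $\nu(h\cdot x\ne0)$ below for all $h\notin\mathcal C^\perp$.

Let $\mathcal E$ consist of the vectors within distance $\tau n$ of a constant vector, with $\tau>0$ so small that $|\mathcal E|\le e^{cn/2}$. For every $h\neq0$, the probability $\sigma(h\cdot x\ne0)$ is at least a constant independent of $K$. For $q\ge3$, this follows by resampling a nonzero entry of $x$ at a position where $h_i\ne0$. For $q=2$, swap two positions where $h$ differs, or use the two weights if $h=\mathbf 1$. Lemma 3.1(b) and a union bound thus handle all $h\in\mathcal E+\mathcal C^\perp$ outside $\mathcal C^\perp$.

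For the other $h$, fix a nontrivial additive character $\psi$. Put $\hat\nu_j(h)=\nu_j(\psi(h\cdot x))$, and let $M_j$ be the maximum of $|\hat\nu_j(h)|$ over $h\notin\mathcal E+\mathcal C_j^\perp$.

We have $M_0=e^{-\Omega(n)}$. For $q\ge3$, conditioning on $\operatorname{supp}x$ gives the bound $E(q-1)^{-|\operatorname{supp}x\cap\operatorname{supp}h|}$. For $q=2$, take $\lfloor\tau n\rfloor$ disjoint pairs of positions where $h$ differs. The words that differ on some pair cancel under a swap, and the others have exponentially small measure.

By Parseval's identity, $|\hat\nu_0(h)|\le|\Lambda|^{-1/4}$ outside a set of density $|\Lambda|^{-1/2}$. By Lemma 3.1(b) and Markov's inequality, whp all the sets $\mathcal B_i=\{h:|\hat\nu_i(h)|>7K_i^{-1/4}\}$ have density at most $e^{-c'n}$, with $c'>0$ independent of $K$. Choose $0<\lambda\le1/8$ with $q^\lambda\le e^{c'/2}$, and an integer $A>4\ln q/c'$. For $i<j$,
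$$\hat\nu_j(h)=\sum_{a\in\mathbb F_q^{j-i}}\hat\nu_i\Big(h+\sum_la_lh_{i+l}\Big).$$

Suppose $q^{j-i}\le K_j^\lambda$. Given $h_1,\dots,h_i$, linearly independent vectors $a$ produce independent uniform arguments on the right. The probability that, for some $h$, there are $A$ independent vectors $a$ with arguments in $\mathcal B_i$ is at most $q^ne^{-c'An/2}\le q^{-n}$. Otherwise each sum has at most $q^A$ arguments in $\mathcal B_i$, and
$$M_j\le q^AM_i+7K_j^{-1/8}.$$
Iterate from $j=n-k$, always taking the least allowed $i\ge0$. Then $K_i\ge K_j^{1+\lambda/2}$ unless $i=0$, so there are $O(\ln n)$ steps. For large $K$,
$$M_{n-k}\le n^{O(1)}M_0+7\sum_{l\ge0}q^{Al}K^{-(1+\lambda/2)^l/8}\le\tfrac14 .$$
Finally, $\frac q{q-1}\nu(h\cdot x\ne0)=\nu(1)-\hat\nu_{n-k}(h)\ge\frac14$. ∎

We use two embeddings of $\mathbb F_q$ into $\mathbb C$, applied coordinatewise. The first is $\iota_0(a)=1\{a\ne0\}-w/n$. The second, for $q\ge3$, is a faithful multiplicative character $\iota_1$, extended by $\iota_1(0)=0$. In both cases $\langle\iota(u),\iota(v)\rangle$ is a function of $\mathrm w_2(u,v)$.

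The support indicators of a uniform word of fixed weight are negatively associated [15]. So exponential moments of their linear combinations with coefficients of one sign are bounded by those for independent indicators. This has two consequences. First, $\iota(x)\cdot a$ is subgaussian under $\sigma$, uniformly over unit vectors $a$. Second, for $q\ge3$ and some $c_1>0$,
$$\sigma\{x:\iota_1(x)\in V\}\le e^{-c_1j}\quad\text{for every affine }V\subseteq\mathbb C^n\text{ of codimension }j.\tag{2}$$
This is Odlyzko's argument [16]. Some set $J$ of $j$ coordinates is determined on $V$ by the others, so the measure is at most $E(q-1)^{-|J\cap\operatorname{supp}x|}\le(1-w/2n)^j$.

**Lemma 3.4.** *Let $\iota$ be either embedding. There are constants $B,\epsilon_0>0$ such that whp the following hold.*

*(a) The Gram matrix of $\iota(X)$ has operator norm at most $Bn$.*

*(b) Let $X'\subseteq X$ with $|X'|\ge(1-\epsilon_0)N$, and let $x\mapsto x^*$ be any weight-preserving map from $X'$ to $\Lambda$. Put*
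$$\Delta(x,x')=\langle\iota(x^*),\iota(x'^*)\rangle-\langle\iota(x),\iota(x')\rangle .$$
*Then some monomial map $\xi$ satisfies $\sum_{x\in X'}\mathrm d\big(\iota(\xi x^*),\iota(x)\big)\le B\|\Delta\|_{\rm tr}$.*

*Proof:* We identify words with their images under $\iota$.

For (a), subgaussianity and a net argument show that $t_*$ independent uniform light words form a matrix of squared norm above $B'n$ with probability $e^{-\Omega(B'n)}$, for large $B'$. Since $\mu^{t_*}/t_*!=e^{O(n)}$, (1) excludes this for all $t_*$-subsets of $X$. A bounded number of such subsets cover $X$.

We prove (b) in three steps. Put $\phi_a(x)=\exp(\mathrm i\operatorname{Re}(x\cdot a))$.

*Step 1: characteristic functions.* For fixed $A$, whp
$$\sup_{|a|\le A}|\nu(\phi_a)-\sigma(\phi_a)|\le e^{2A^2/c}\big(6K^{-1/4}+o(1)\big).\tag{3}$$
We use Gaussian smoothing and a change of measure, as in [17]. Let the real and imaginary parts of the entries of $g$ be independent centered Gaussians of variance $\tau^2=4A^2/(cn)$. Put $f_g(x)=\phi_g(x)e^{\tau^2(|x|^2-n)/2}$. Then $|f_g|\le1$ and $E_gf_{a+g}=e^{-2A^2/c}\phi_a$.

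By Lemma 3.1(b), whp the set of $g$ with $|\nu(f_g)-\sigma(f_g)|>6K^{-1/4}$ has Gaussian measure at most $e^{-cn/2}$. The density of $a+g$ relative to $g$ has second moment at most $e^{cn/4}$. By Cauchy–Schwarz, $a+g$ lies in that set with probability at most $e^{-cn/8}$. This proves (3).

*Step 2: linear forms with values near the alphabet.* For $\iota_1$, let $\mathcal H=\mathbb C^n$, let $a$ range over unit vectors, and let $\zeta$ range over the $(q-1)$th roots of unity. For $\iota_0$, let $\mathcal H=\mathbf 1^\perp\subset\mathbb R^n$, let $a$ range over real unit vectors with coordinate sum $1$, and let $\zeta=1$. Write $\mathbf e_i$ for the standard basis.

We claim that there are $\kappa,\theta,\eta,A>0$, depending only on $q$ and $\delta$, with the following property. For large $n$, every probability measure $\nu'$ on $\Lambda$ with $\sup_{|a'|\le A}|\nu'(\phi_{a'})-\sigma(\phi_{a'})|\le\eta$ satisfies:

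1. $\nu'\{|x\cdot b|\ge\kappa|b|\}\ge2\kappa$ for all $b\in\mathcal H$.
2. If $y(x)\in\iota(\mathbb F_q)$ and $\nu'(|y(x)-x\cdot a|^2)\le\theta$, then some $i,\zeta$ satisfy $|a-\zeta\mathbf e_i|<1/2$ and $\nu'\{y(x)\ne\zeta x_i\}\le\kappa$.

It suffices to verify these along arbitrary sequences with $n,A\to\infty$ and $\theta,\eta\to0$. Let $Z_1,\dots,Z_n$ be independent with law $\iota(\pi)$. Changing uniformly chosen coordinates couples $Z$ to $x\sim\sigma$ with $O(\sqrt n)$ expected changes. By exchangeability, and by the independent phases in the case of $\iota_1$, we get $E|(x-Z)\cdot a|^2=O(n^{-1/2})$. The same holds for unit $b\in\mathcal H$. By Lévy's theorem, these linear forms have the same subsequential limit laws under $\nu'$ as at $Z$. At $Z$ they have variance bounded below and bounded fourth moment. The Paley–Zygmund inequality gives the first property and fixes $\kappa$.

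In the second property, the limit law is supported on the finite limiting alphabet $\mathcal A$. The central limit theorem rules out $\max|a_i|\to0$. So along a subsequence a largest coordinate $a_i$ tends to some $\zeta\ne0$, and the limit is $\zeta Z_0+Z'$. Here $Z_0$ has support $\mathcal A$, and $Z'$ is centered and independent of $Z_0$.

Every $z$ in the support of $Z'$ satisfies $\zeta\mathcal A+z=\mathcal A$, which determines $z$. Hence $Z'=0$, so $|a-\zeta\mathbf e_i|\to0$ and $\zeta\mathcal A=\mathcal A$. The last equality makes $\zeta$ an allowed value; for $\iota_0$ this uses $\delta<1/2$. Finally $y(x)-\zeta x_i\to0$ in probability, and both terms lie in the alphabet. This proves the claim.

By (3), for large $K$ and small $\epsilon_0$, the claim applies to the uniform measure $\nu'$ on the nonzero multiples of $X'$.

*Step 3: rounding a unitary matrix.* Let $\mathbf X,\mathbf Y$ have rows $x,x^*$ for $x\in X'$, and let $\mathbf G,\mathbf G'$ be their Gram matrices. The Powers–Størmer inequality [18] states that $\|\mathbf G^{1/2}-\mathbf G'^{1/2}\|_F^2\le\|\mathbf G-\mathbf G'\|_{\rm tr}$ for positive semidefinite matrices. Hence
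$$\min_{\mathbf U\text{ unitary}}\|\mathbf Y-\mathbf{XU}\|_F^2=\operatorname{tr}\mathbf G+\operatorname{tr}\mathbf G'-2\|\mathbf G^{1/2}\mathbf G'^{1/2}\|_{\rm tr}\le\|\Delta\|_{\rm tr}.$$
For $\iota_0$, the words $x$ and $x^*$ have equal components along $\mathbf 1$. We then apply this inequality in $\mathbf 1^\perp$ and obtain a real orthogonal $\mathbf U$ fixing $\mathbf 1$.

Let $a^j$ be the $j$th column of $\mathbf U$, and put $\varepsilon_j=|\mathbf Y\mathbf e_j-\mathbf Xa^j|^2$. If $\varepsilon_j\le\theta|X'|$, the second property gives $i_j$ and $\zeta_j$. The indices $i_j$ are distinct, since the $a^j$ are orthonormal. Put $b=a^j-\zeta_j\mathbf e_{i_j}\in\mathcal H$. The two properties together give $\varepsilon_j\ge\kappa^3|X'||b|^2$. By (a),
$$|\mathbf Y\mathbf e_j-\zeta_j\mathbf X\mathbf e_{i_j}|\le\sqrt{\varepsilon_j}+\|\mathbf X\|\,|b|=O(\sqrt{\varepsilon_j}).$$
So these two columns differ in $O(\varepsilon_j)$ entries. Match the remaining columns arbitrarily, at a cost of at most $|X'|\le\varepsilon_j/\theta$ entries each. Summing over $j$ proves (b). ∎

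## IV. Reconstruction from the Second-Order Weight Distribution

In this section $q\ge7$. We begin with two estimates on second-order weights.

Call a $D$-subset $U$ of $\Lambda$ *separating* if independent uniform $v,v'\in\Lambda$ satisfy
$$P\{\mathrm w_2(u,v)=\mathrm w_2(u,v')\text{ for all }u\in U\}\le n^{-2.3D}.$$

**Lemma 4.1.** *For a small constant $c_2>0$ and $D=\lfloor c_2n/\ln n\rfloor$, whp every $D$-subset of $X$ is separating.*

*Proof:* Except with probability $e^{-\Omega(n)}$, the set $I=\operatorname{supp}v\setminus\operatorname{supp}v'$ has size $\Omega(n)$. Fix such a pair and take $u$ uniform in $\Lambda$. Condition on $\operatorname{supp}u$, which meets $I$ in $\Omega(n)$ places except with exponentially small probability, and on the entries of $u$ outside $I$.

This fixes $\mathrm w_2(u,v')$, while the ratios $v_i/u_i$ on $I\cap\operatorname{supp}u$ remain independent and uniform on $\mathbb F_q^*$. The multinomial estimate bounds the probability of equality by $O(n^{-(q-2)/2})=O(n^{-5/2})$.

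For $D$ independent words $u$, the mean collision probability is therefore at most $e^{-\Omega(n)}+O(n^{-5/2})^D\le n^{-2.4D}$. By Markov's inequality and (1), the expected number of independent nonseparating $D$-sets in $\mathcal C$ is at most $(e\mu/D)^Dn^{-0.1D}=o(1)$. ∎

The *defect* of $(v^1,v^2;v^3,v^4)$ is the number of $i$ for which the multisets $\{v_i^1,v_i^2\}$ and $\{v_i^3,v_i^4\}$ differ. If it is zero, then every $x$ satisfies
$$\mathrm w_2(x,v^1)+\mathrm w_2(x,v^2)=\mathrm w_2(x,v^3)+\mathrm w_2(x,v^4).\tag{4}$$

**Lemma 4.2.** *Whp, for every quadruple in $\mathbb F_q^n$ of defect at least $\sqrt n$, only $O(n/\ln n)$ words $x\in X$ satisfy (4).*

*Proof:* The component of (4) for the ratio $1$ reads $\sum_ig_i(x_i)=0$. Here $g_i(0)=0$, and for $a\ne0$, $g_i(a)$ is the difference of the multiplicities of $a$ in the two multisets. At a defective position, $g_i$ is nonzero at between one and four elements of $\mathbb F_q^*$. It is therefore nonconstant on $\mathbb F_q^*$.

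Condition on $\operatorname{supp}x$, which contains $\Omega(\sqrt n)$ defective positions except with probability $e^{-\Omega(\sqrt n)}$. By the Kolmogorov–Rogozin inequality [19], a sum of $t$ independent integer variables with atoms bounded away from $1$ has atoms $O(t^{-1/2})$. So (4) defines a set of measure $O(n^{-1/4})$. Apply Lemma 3.2 with $e^L=q^{4n}$ and $t=\lceil20n\ln q/\ln n\rceil$. ∎

Suppose now that Theorem 2.2 fails. Then, along a subsequence, $\mathcal C$ is not $2$-determined with probability bounded below. By (1), subgaussianity, and Markov's inequality,
$$\sum_{x\ne x'\in X}|\langle\iota_0(x),\iota_0(x')\rangle|^4=O(n^4)\tag{5}$$
holds with probability as close to one as we wish, if the implied constant is large.

The rest of the proof uses countably many whp events: those above, and applications of (1) and Lemma 3.2 indexed by fixed rational parameters. By a diagonal choice, we obtain a sequence of $[n,k]$ codes $C$ that satisfy (5), satisfy each of these events for large $n$, and have an inequivalent mate $C'$ with the same second-order weight distribution. Asymptotic notation now refers to this sequence. We may replace $C'$ by an equivalent code at any time.

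Let $Y$ be a set of representatives of the light words of $C'$, so $|Y|=N$. Let $\Gamma$ be the group of maps $s\mapsto as^{\pm1}$, $a\in\mathbb F_q^*$, acting on ratios and fixing $0/0$. It acts on second-order weights by permuting their components. The *shape* of $\{u,v\}$ is the $\Gamma$-orbit of $\mathrm w_2(u,v)$.

Each unordered pair of representatives accounts for $2(q-1)^2$ ordered pairs of codewords of its shape. Hence there is a shape-preserving bijection
$$\beta:\binom X2\to\binom Y2 .$$
Put $m=\lceil n/\sqrt{\ln n}\rceil$, so that $n/\ln n\ll m\ll n$.

### A. Recovering the Labels

**Lemma 4.3.** *There is a bijection $x\mapsto x^*$ from $X$ to $Y$ such that $\{x,x'\}$ and $\{x^*,x'^*\}$ have the same shape for all but $o(n^2)$ pairs.*

*Proof:* *Step 1.* For $Y_1\subseteq Y$, regard $\beta^{-1}\binom{Y_1}2$ as a graph on $X$. We show that there is a constant $B_0$ such that, for every fixed $\epsilon'>0$ and large $n$, at most $B_0(|Y_1|+m)$ vertices have degree at least $\epsilon'n$.

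By random sampling, some $m$-subset $X_0\subseteq X$ contains at least $D$ neighbors of each such vertex. Let $\mathcal T$ be the union of the shapes of the pairs in $Y_1$, so $|\mathcal T|=O(n^2)$. Let $S$ be the set of $v\in\Lambda$ for which some separating $U\subseteq X_0$ has $\mathrm w_2(u,v)\in\mathcal T$ for all $u\in U$. By Lemma 4.1, $S$ contains all the vertices in question. By Cauchy–Schwarz,
$$\sigma(S)\le\binom mD\big(|\mathcal T|^Dn^{-2.3D}\big)^{1/2}\le n^{-0.1D}=e^{-\Omega(n)}.$$
The set $S$ is specified by $|Y_1|+m$ vectors. Lemma 3.2, with $t$ a large constant multiple of $|Y_1|+m$, gives the bound. If this $t$ exceeds $t_*$, the bound is trivial after enlarging $B_0$.

*Step 2.* Fix a small $\epsilon>0$, and put $p=\epsilon/(7B_0)$ and $\eta=p^4\epsilon^2/16$. Let $G_x$ be the graph on $Y$ formed by the images of the $N-1$ pairs containing $x$. Call $y$ a *partner* of $x$ if its degree in $G_x$ is at least $\eta N$. Each $x$ has at most $2/\eta$ partners, and each $y$ is a partner of at most $2/\eta$ words.

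We claim that fewer than $\epsilon N$ words $x$ have $\epsilon N$ or more edges of $G_x$ containing no partner of $x$. Suppose otherwise, and put each word of $Y$ into $Y_1$ independently with probability $p$. For such an $x$, the number of these edges inside $Y_1$ has mean at least $p^2\epsilon N$ and variance at most $2\eta N^2$. It is thus at least $p^2\epsilon N/2$ with probability at least $1/2$. So some $Y_1$ with $|Y_1|\le2pN$ gives at least $\epsilon N/3$ vertices of that degree or more. This contradicts Step 1.

Let $Z$ be the set of pairs $(x,y)$ with $y$ a partner of $x$. Only $O(N)$ pairs $\{x,x'\}$ have a common partner. Hence, with at most $2\epsilon N^2+O(N)$ exceptions, $\beta\{x,x'\}=\{y,y'\}$ with $(x,y),(x',y')\in Z$. Represent each such pair by one edge in a graph on $Z$. Call a vertex *heavy* if its degree is at least $\epsilon\eta N$. At most $2\epsilon N^2$ edges have an endpoint that is not heavy.

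*Step 3.* We show that only $o(n)$ words $y$ occur in two heavy vertices. Choose $m$ vertices $(x^j,y^j)$ of $Z$ so that each heavy vertex is adjacent to $\Omega(m)$ of them. For a heavy $(x,y)$, the word $u=x$ solves a system
$$\mathrm w_2(x^j,u)=\gamma_j\,\mathrm w_2(y^j,y)\qquad(j\in J),$$
where $\gamma_j\in\Gamma$, $|J|=\Omega(m)$, and the words $x^j$, $j\in J$, are distinct. By Lemma 4.2 applied to $(u,0;u',0)$, the solution set has diameter below $\sqrt n$.

For given $y$ there are at most $(2q)^m$ systems. The union of their solution sets of diameter below $\sqrt n$ has size $e^{o(n)}$. It is determined by $y$ and the $m$ chosen vertices.

Suppose a linear number of words $y$ occur twice. We can greedily choose $t=\lfloor\theta n\rfloor\le t_*/2$ of them, for a fixed $\theta>0$, with $2t$ distinct associated words $x$. Lemma 3.2 excludes this, since
$$q^{2mn}|\Lambda|^t\big(e^{o(n)}/|\Lambda|\big)^{2t}=o(1).$$

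Keep only the heavy vertices whose second component occurs in no other heavy vertex. At most $N$ vertices and at least $\binom N2-5\epsilon N^2$ edges remain. The first components therefore cover at least $(1-11\epsilon)N$ words. Deleting at most $11\epsilon N$ more vertices makes them distinct. This gives a partial bijection that preserves the shapes of all but $16\epsilon N^2$ pairs. Extend it to $X$, and let $\epsilon$ tend to zero slowly. ∎

We say that $x,x'$ *agree* if the shape of their pair is preserved. To *prune* means to discard $o(n)$ words so that an averaged $o(\cdot)$ bound holds uniformly for the remaining ones. The remaining set is always denoted by $X'$.

After pruning, each $x\in X'$ agrees with all but $o(n)$ words. In particular it agrees with a word of its own weight, so $\mathrm w(x^*)=\mathrm w(x)$.

### B. Recovering the Supports

Apply Lemma 3.4 with $\iota_0$. The matrix $\Delta$ vanishes on the diagonal and on agreeing pairs. Since $\beta$ preserves shapes, (5) also holds for $Y$. Cauchy–Schwarz gives $\|\Delta\|_F^2=o(n^3)$, so $\|\Delta\|_{\rm tr}\le\sqrt N\|\Delta\|_F=o(n^2)$. After permuting the coordinates of $C'$ and pruning,
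$$|\operatorname{supp}x\,\triangle\,\operatorname{supp}x^*|=o(n)\qquad(x\in X').\tag{6}$$

### C. Recovering the Symbols

The preceding argument does not apply to $\iota_1$, because a shape determines an inner product only up to a phase and conjugation. For each ordered agreeing pair, fix $\gamma_{xx'}\in\Gamma$ with $\mathrm w_2(x,x')=\gamma_{xx'}\mathrm w_2(x^*,x'^*)$. We show that this equality of histograms comes from an equality at almost every coordinate.

**Lemma 4.4.** *For all but $o(n^2)$ agreeing pairs in $X'$,*
$$x_i'/x_i=\gamma_{xx'}(x_i'^*/x_i^*)\tag{7}$$
*holds for all but $o(n)$ indices $i\in\operatorname{supp}x\cap\operatorname{supp}x'$.*

*Proof:* We use the two lemmas and the terminology of the Appendix. Fix $\eta>0$, and take $\epsilon$ from Lemma A.1. Choose $x^1,\dots,x^m\in X'$ so that every $x\in X'$ agrees with at least $m/2$ of them.

For $J\subseteq\{1,\dots,m\}$ with $|J|\ge m/2$, and for $\gamma_j\in\Gamma$, consider the pairs $(u,v)\in\Lambda^2$ whose supports differ in at most $\epsilon n$ places and which satisfy
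$$\mathrm w_2(x^j,u)=\gamma_j\,\mathrm w_2(x^{j*},v)\qquad(j\in J).$$
This defines at most $(2q)^m$ relations. By (6), they cover all the pairs $(x,x^*)$. Each is $\epsilon$-rigid. Indeed, if four second components have defect zero, then the four first components satisfy (4) with $x=x^j$ for all $j\in J$, and Lemma 4.2 applies.

Fix in advance one list and one exceptional set from Lemma A.1 for every $\epsilon$-rigid relation. The union of the exceptional sets of our relations has measure at most $e^{-\epsilon n/2}$ and is specified by $2m$ vectors. By Lemma 3.2, it contains $o(n)$ words of $X$. So for all but $o(n)$ words,
$$x^*=f^x(x)\quad\text{with }f^x\in\mathcal F .$$
Here $\mathcal F$ is a list of at most $e^{2\eta n}$ maps, all $\eta$-admissible, and there are at most $q^{2mn}$ possibilities for $\mathcal F$.

Suppose that, for a fixed $\theta>0$, at least $\theta n^2$ pairs violate (7) at $\theta n$ or more indices. Take $\eta\le\theta/4$. By pigeonholing, there are $a,b\in\mathbb F_q^*$ and $\theta'>0$, with $\theta'$ independent of $\eta$, such that at least $\theta'N^2$ pairs have at least $\theta'n$ violating indices satisfying
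$$(x_i,x'_i)=(a,b),\qquad f^x_i(0)=f_i^{x'}(0)=0 .$$
For each such pair define, for every $i$ and all $s,s'\in\mathbb F_q$,
$$g_i(s,s')=1\{s'/s=b/a\}-1\{\gamma_{xx'}(f_i^{x'}(s')/f_i^x(s))=b/a\}.$$
Agreement gives $\sum_ig_i(x_i,x'_i)=0$. At the selected indices, $g_i(a,b)=1$ and $g_i(a,0)=g_i(0,b)=g_i(0,0)=0$.

Take $\alpha$ from Lemma A.2 for $\theta'$ and $B=\ln(2q)+1$, small enough that $t=\lfloor\alpha n\rfloor\le t_*/2$. By averaging, some two disjoint $t$-subsets of $X$ carry at least $\theta't^2$ of these pairs. Sum (1) over the list, the $2t$ maps, the symbols $a,b$, and the bipartite graph with its labels in $\Gamma$. By Lemma A.2, the expected number of such configurations is at most
$$q^{2mn}\,e^{4\eta nt}\,q^2(2q)^{t^2}\,\big(O(\sqrt n)\mu\big)^{2t}e^{-Bt^2}.$$
This tends to zero if we also take $\eta\le\alpha/8$. So $C$ has no such configuration for large $n$. ∎

**Lemma 4.5.** *After rescaling the coordinates of $C'$, rescaling the words $x^*$, and pruning, every $x\in X'$ satisfies $\mathrm d(x,x^*)=o(n)$, and $\mathrm w_2(x,x')=\mathrm w_2(x^*,x'^*)$ for all but $o(n)$ words $x'\in X'$.*

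*Proof:* For $i\in\operatorname{supp}x$, put $d_x(i)=x_i^*/x_i$, using the value $1$ at the $o(n)$ positions where $x_i^*=0$. For $i,j\in\operatorname{supp}x$, put $Q_x(i,j)=d_x(i)/d_x(j)$.

If $x,x'$ have different weights, then $\gamma_{xx'}$ has the form $s\mapsto as$, because an inversion would interchange the two weights. Then (7) says that $d_x$ and $d_{x'}$ are proportional at almost all common positions. Hence $Q_x(i,j)=Q_{x'}(i,j)$ for all but $o(n^4)$ of the quadruples with $\mathrm w(x)\ne\mathrm w(x')$ for which both sides are defined.

By Lemma 3.3(a), $Q_x(i,j)$ is defined for $\Omega(n)$ words of each weight. So all but $o(n^2)$ pairs $(i,j)$ are *good*: they have a value $Q(i,j)$ that is taken by all but $o(n)$ of these words.

If $(i,j)$, $(i,l)$, and $(j,l)$ are good, Lemma 3.3(a) provides one word taking all three values. Thus $Q(i,j)=Q(i,l)/Q(j,l)$. Fix an $l$ for which all but $o(n)$ pairs $(i,l)$ are good. Put $d(i)=Q(i,l)$ for these $i$, and $d(i)=1$ otherwise. Then $Q_x(i,j)=d(i)/d(j)$ with $o(n^3)$ exceptional triples $(x,i,j)$.

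After pruning, each $d_x/d$ is therefore constant outside $o(n)$ positions. Together with (6), rescaling gives $\mathrm d(x,x^*)=o(n)$. It preserves (7), with $\gamma_{xx'}$ adjusted accordingly. For the pairs in Lemma 4.4, Lemma 3.3(b) now shows that $\gamma_{xx'}$ fixes every element of $\mathbb F_q^*$. So it is the identity. Prune once more. ∎

### D. Removing the Errors

*Proof of Theorem 2.2:* Identify words with their images under $\iota_1$. Let $\Delta$ be as in Lemma 3.4, and let $\rho$ be its rank. By Lemma 4.5, each row of $\Delta$ has $o(n)$ nonzero entries. Passing to a subsequence, we may assume that $\rho$ is bounded or tends to infinity.

Suppose $\rho$ is bounded. All rows are supported on the union of the supports of $\rho$ basis rows. Deleting these $o(n)$ words makes $\Delta=0$. By Lemma 3.4(b), some $\xi(C')$ contains all the remaining words. They span $C$ by Lemma 3.3(c). Since $|C|=|C'|$, we get $C=\xi(C')$, a contradiction.

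Suppose $\rho\to\infty$. The trace of $\Delta$ is zero, and its eigenvalues are at least $-Bn$ by Lemma 3.4(a). So $\|\Delta\|_{\rm tr}\le2B\rho n$.

Choose a monomial map $\xi$ minimizing $\sum\mathrm d(\xi x^*,x)$. Comparison with the identity map shows that $\sum\mathrm d(\xi x,x)=o(n^2)$. By Lemma 3.3(a), $\xi$ therefore acts trivially on all but $o(n)$ coordinates. Replace $C'$ by $\xi(C')$, which leaves $\Delta$ unchanged. The errors $e_x=x^*-x\in\mathbb C^n$ all have weight $o(n)$. By Lemma 3.4(b), at least half of them have weight at most $B_1\rho$, for a constant $B_1$. Their entries lie in a fixed set of at most $q^2$ numbers.

Let $V$ be the complex span of the errors, and put $\ell=\dim V$. The identity
$$\Delta(x,x')=\langle x,e_{x'}\rangle+\langle e_x,x'^*\rangle\tag{8}$$
gives $\rho\le2\ell$.

Choose a constant $\theta>0$ so small that $4\theta n\le t_*$ and that, for every $s$, there are at most $e^{c_1s/4}$ error patterns of length $s$ and weight at most $B_1\theta s$. Then choose a constant $\epsilon>0$ sufficiently small in terms of $\theta$.

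In each case below we select $s$ words $x^1,\dots,x^s\in X'$, with $s\to\infty$ and $s\le2\theta n$. By double counting, all but $o(n)$ words $x$ satisfy
$$\Delta(x,x^j)=0\quad\text{for all but at most }\epsilon s\text{ indices }j.\tag{9}$$
We construct a set $S$, specified by the case, the words $x^j$, and their errors, that contains at least $N/3$ words of $X$ and has
$$\sigma(S)\le e^{-c_1\theta s/8}.\tag{10}$$

*Case 1: $\ell>\theta n$ or $\rho\le\theta\ell$.* Take $s=\min\{\ell,\lfloor\theta n\rfloor\}$ words with linearly independent errors. At least half of the errors lie in a candidate list of size at most $e^{c_1s/4}$. If $\ell>\theta n$, list all patterns of weight at most $\epsilon n$. Otherwise the selected errors span $V$, and we list the patterns in $V$ of weight at most $B_1\theta s$. There are few enough of these because some $s$ coordinates determine every vector of $V$.

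Given $e_x$ and the exceptional indices in (9), identity (8) imposes at least $(1-\epsilon)s$ independent affine equations on $x$. Let $S$ be the union of these solution sets. For small $\epsilon$, (2) gives $\sigma(S)\le e^{-c_1s/2}$.

*Case 2: $\ell\le\theta n$ and $\rho>\theta\ell$.* Let $\Pi$ be the orthogonal projection onto $V$, and put $z_x=(\Pi x,\Pi x^*)$. The words $x$ and $x^*$ have the same component in $V^\perp$. So $\Delta$ is the Gram matrix of the $z_x$ for the nondegenerate Hermitian form
$$[(a,b),(a',b')]=\langle b,b'\rangle-\langle a,a'\rangle\quad\text{on }V\oplus V.$$
Select words whose $z_{x^j}$ form a basis of $W=\operatorname{span}\{z_x\}$. Then $\ell\le s\le2\ell$. The selected errors span $V$, so the selected data determine $V$ and $W$.

The radical $W\cap W^{\perp}$ of the form on $W$ has dimension $s-\rho$, and this is at most $\dim W^\perp=2\ell-s$. Hence $s-\rho\le\ell-\rho/2$. Given the exceptional indices in (9), $z_x$ lies in a specified subspace of $W$ of dimension at most $\ell-\rho/2+\epsilon s$. So $\Pi x$ lies in a specified subspace of $V$ of codimension at least $\rho/2-\epsilon s\ge(\theta/4-\epsilon)s$. Taking the union over the exceptional index sets and using (2) gives (10).

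In either case, the case and the errors of the selected words can be specified in at most $e^{\epsilon'ns}$ ways, where $\epsilon'\to0$ as $\epsilon\to0$. Apply Lemma 3.2 with these $s$ words and $t=\lfloor t_*/2\rfloor$. Its bound is
$$e^{\epsilon'ns}\mu^s\big(O(1)\,e^{-c_1\theta s/8}\big)^t=e^{-\Omega(ns)}$$
when $\epsilon$ is small and $s$ exceeds a constant. Summing over $s$ shows that whp no such set $S$ exists. This contradiction completes the proof. ∎

## V. Fields of Small Order

For $q\le5$, a pair of light words has too few possible second-order weights for Lemma 4.1. One or two additional codewords supply the labels directly.

*Proof of Theorem 2.3:* Put $s=1$ if $q\in\{4,5\}$, and $s=2$ if $q\in\{2,3\}$. Let $w_0$ be the least weight at which the expected number of codewords is at least $\ln n$. This expectation is $O(\ln n)$, and $0<w-w_0=O(\ln n)$. An *anchor* is an $s$-tuple $\mathbf a$ of pairwise nonproportional codewords of weight $w_0$. By Chebyshev's inequality, an anchor exists whp.

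As in Lemma 3.1(a), whp any six or fewer pairwise nonproportional codewords with weights in $\{w_0,w,w+1\}$ are independent. We may thus count configurations of these words as in (1).

Consider coincidences $\mathrm w_{s+1}(\mathbf a,x)=\mathrm w_{s+1}(\mathbf a',x')$, where $\mathbf a,\mathbf a'$ are anchors, $x,x'$ are light codewords, and the two tuples are not scalar multiples of each other.

If $x'$ is not proportional to $x$, a uniform $x'$ produces the coincidence with probability $O(n^{-3/2})$. For $s=1$, the overlap of the supports contributes $O(n^{-1/2})$, and the ratios on it contribute $O(n^{-(q-2)/2})$. For $s=2$, the two supports in $\mathbf a'$ divide the coordinates into four cells of linear size, except with exponentially small probability. The weights of $x'$ in these cells have joint atoms $O(n^{-3/2})$.

If $x'$ is proportional to $x$, rescale so that $x'=x$. Then some corresponding anchor entries $a\ne a'$ satisfy $\mathrm w_2(a,x)=\mathrm w_2(a',x)$. This has probability $O(n^{-1/2})$: compare the overlaps of the supports if $a,a'$ are nonproportional, and the counts of two ratios if they are proportional.

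The expected number of coincidences is therefore $O(\sqrt n\ln^4n)$. Fix an anchor $\mathbf a$. Whp there is a set $X'$ of $N-o(n)$ words $x$ for which $\mathrm w_{s+1}(\mathbf a,x)$ is attained only by the $q-1$ multiples of $(\mathbf a,x)$.

Let $C'$ have the same distribution of order $s+2$. For $x\in X'$, it has a tuple $(\mathbf b_x,x^*)$ of weight $\mathrm w_{s+1}(\mathbf a,x)$, unique up to a common scalar. For $x,x'\in X'$, it also has a tuple of weight $\mathrm w_{s+2}(\mathbf a,x,x')$. Deleting either of the last two entries of this tuple shows that $\mathbf b_x$ and $\mathbf b_{x'}$ are proportional. Normalize all the $\mathbf b_x$ to be equal. Uniqueness then gives $\mathrm w_2(x^*,x'^*)=\mathrm w_2(x,x')$ for all $x,x'\in X'$.

Apply Lemma 3.4(b) with $\Delta=0$, using $\iota_0$ for $q=2$ and $\iota_1$ otherwise. These embeddings are injective, so some $\xi(C')$ contains $X'$. By Lemma 3.3(c), it equals $\mathcal C$. ∎

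## VI. Conclusion

For every fixed field of order at least seven and every fixed rate in $(0,1)$, two is the least order of weight distribution that determines almost all linear codes. Over every fixed finite field, order four suffices. Thus polynomially many counts typically identify a code up to equivalence.

The proof establishes uniqueness and does not give an efficient reconstruction algorithm. It also leaves open whether order two suffices for $q\le5$, and in particular whether almost every binary code is determined by its biweight enumerator.

## Appendix: Two Lemmas for the Proof of Lemma 4.4

A relation $P\subseteq\Lambda^2$ is *$\epsilon$-rigid* if it has the following two properties.

- For each $(u,v)\in P$, the supports of $u$ and $v$ differ in at most $\epsilon n$ places.
- If $(u^j,v^j)\in P$ for $j=1,\dots,4$ and $(v^1,v^2;v^3,v^4)$ has defect zero, then $(u^1,u^2;u^3,u^4)$ has defect at most $\epsilon n$.

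A coordinatewise map $f(u)=(f_1(u_1),\dots,f_n(u_n))$ is *$\eta$-admissible* if $f_i(0)=0$ for all but at most $\eta n$ indices.

**Lemma A.1.** *For every $\eta>0$ there is $\epsilon>0$ such that, for large $n$, every $\epsilon$-rigid $P$ has a list of at most $e^{\eta n}$ maps, all $\eta$-admissible, and an exceptional set of measure at most $e^{-\epsilon n}$, with the following property. For each $(u,v)\in P$, either $u$ is exceptional or $v=f(u)$ for some $f$ in the list.*

*Proof:* It suffices to argue along arbitrary sequences with $\epsilon\to0$ and $n\to\infty$. Rigidity, with the second and fourth pairs equal, shows that the words $u$ related to a given $v$ lie within distance $\epsilon n$ of each other. So there are $e^{o(n)}$ of them, and $|P|\le e^{o(n)}|\Lambda|$.

We show that, if the first projection of $P$ has measure at least $e^{-\epsilon n}$, then the graph of one admissible map contains at least $e^{-\eta n/2}|\Lambda|$ pairs of $P$. Subsets of $P$ are rigid, so removing such graphs repeatedly proves the lemma.

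Choose a subset of $P$ of size $e^{-o(n)}|\Lambda|$ on which both projections are injective, and let $z=(u,v)$ be uniform on it. Put $h=H(\pi)$. Then $H(u)=nh-o(n)$, and the relative entropy of $v$ from $\pi^n$ is $o(n)$. We first prove that, uniformly over sets $T$ of coordinates,
$$H(u_T\mid v_T)=o(n).\tag{11}$$

Let $\tilde z=(\tilde u,\tilde v)$ be a conditionally independent copy of $z$ given $v_{T^c}$. Consider two outcomes $(z,\tilde z)$ and $(z',\tilde z')$ with the same value of $(v_T,\tilde v_T)$. Then $(v,\tilde v';v',\tilde v)$ has defect zero, so $(u,\tilde u';u',\tilde u)$ has defect at most $\epsilon n$. On $T_0=\{i\in T:\tilde v_i=0\}$, both $\tilde u$ and $\tilde u'$ vanish outside at most $2\epsilon n$ places. Hence $u$ and $u'$ differ in at most $3\epsilon n$ places of $T_0$. It follows that
$$H(u_{T_0}\mid v_T,\tilde v_T)=o(n).\tag{12}$$

Now take a fixed number $L$ of such copies, and let $\tilde V=(\tilde v^1_T,\dots,\tilde v^L_T)$. By the chain rule, the relative entropy of $(v,\tilde V)$ from independent $\pi$-symbols is at most $L+1$ times that of $v$, hence $o(n)$. Since $v$ determines $z$, this gives $I(z;\tilde V)=o(n)$.

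It also shows that an event of exponentially small probability under the product law has probability $o(1)$ here. As $\delta<1/2$, the $L$ sets $T_0$ therefore cover all but $2^{-L}n$ positions of $T$ whp. By (12),
$$H(u_T\mid v_T)\le H(u_T\mid v_T,\tilde V)+I(z;\tilde V)\le2^{-L}n\ln q+o(n).$$
Since $L$ is arbitrary, (11) follows.

Next we condition on a small random set of coordinates, in the manner of the pinning argument of [20]. Fix $\tau>0$, and let $T$ be uniform of size $\lceil\tau n\rceil$. By concavity of entropy, $E_TH(v_T)\le\tau nh+o(n)$. By (11), the same bound holds for $E_TH(z_T)$.

When coordinates are revealed in random order, the mean entropy increments decrease. So $E_T\sum_iH(z_i\mid z_T)\le nh+o(n)$. On the other hand,
$$E_T\sum_iH(u_i\mid z_T)\ge H(u)-E_TH(z_T)\ge(1-\tau)nh-o(n).$$
Thus some $T$ satisfies $\sum_iH(v_i\mid u_i,z_T)\le\tau nh+o(n)$.

Guess each $v_i$ by its most likely value given $(u_i,z_T)$. The error probability is at most the conditional entropy. This gives at most $q^{2|T|}$ coordinatewise maps, indexed by $z_T$. Resetting all values $f_i(0)$ to zero adds at most $\epsilon n$ errors. With probability at least $1/2$, there are then at most $3\tau n\ln q$ errors.

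Correct these errors by changing the corresponding values $f_i(u_i)$. For small $\tau$, the resulting maps are $\eta$-admissible and number at most $e^{\eta n/3}$. One of them covers the required number of pairs. ∎

The second lemma combines Odlyzko's bound [16] with the Fourier method of Halász [21]; see also [22].

**Lemma A.2.** *Given $\theta,B>0$, the following holds for every sufficiently small $\alpha>0$ and all large $n$, with $t=\lfloor\alpha n\rfloor$. Let $a,b\in\mathbb F_q^*$, and let $G\subseteq\{1,\dots,t\}^2$ with $|G|\ge\theta t^2$. For each $(j,l)\in G$, let $g_i^{jl}:\mathbb F_q^2\to\mathbb Z$, $1\le i\le n$, satisfy*
$$g_i^{jl}(a,b)-g_i^{jl}(a,0)-g_i^{jl}(0,b)+g_i^{jl}(0,0)\ne0$$
*for at least $\theta n$ indices $i$. If $u^1,\dots,u^t,v^1,\dots,v^t$ are independent with law $\pi^n$, then*
$$P\Big\{\sum_ig_i^{jl}(u_i^j,v_i^l)=0\ \text{ for all }(j,l)\in G\Big\}\le e^{-Bt^2}.$$

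*Proof:* Let $p>0$ be a constant lower bound for the atoms of $\pi$, and put $\varphi(y)=1-2p+p|1+e^{\mathrm iy}|$. Choose $L$ so large that the mean $\lambda$ of $\varphi^L$ over a period satisfies $\lambda^{\theta/2}\le e^{-2B}$.

Call the indices in the hypothesis *active* for $(j,l)$. A random partition shows that the coordinates can be split into $L$ blocks, each containing at least $\theta n/(2L)$ active indices for every edge.

Associate with $(j,l)$ the integer row
$$M^{jl}=\big(g_i^{jl}(u_i^j,b)-g_i^{jl}(u_i^j,0)\big)_{i=1}^n .$$
Its entries are independent, and those at active indices have atoms at most $1-p$. Reveal $u^1,u^2,\dots$ in order. Call $j$ *bad* if, for some edge $(j,l)$ and some block, $M^{jl}$ lies on that block in the span of the rows $M^{j'l}$ with $j'<j$.

In a subspace of dimension below $t$, some set of fewer than $t$ coordinates determines the rest. Apply this on the active indices of the block. For $\alpha\le\theta/(4L)$, the conditional probability that $j$ is bad is at most
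$$tL(1-p)^{\theta n/(4L)}\le e^{-c_3n},$$
with $c_3>0$ independent of $\alpha$. The probability of more than $\theta t/2$ bad indices is thus at most $2^te^{-c_3\theta nt/2}\le e^{-2Bt^2}$ for small $\alpha$.

Otherwise, delete the bad indices. At least $\theta t^2/2$ edges remain. Fix the words $u^j$, and let $d$ be the remaining degree of a vertex $l$. Its $d$ rows are independent on every block. Write $M_i\in\mathbb Z^d$ for their columns, and choose a set $I_s$ of $d$ independent columns in the $s$th block.

Let $y$ be uniform on the $d$-dimensional torus. By Fourier inversion and Hölder's inequality, $v^l$ satisfies its $d$ equations with probability at most
$$E_y\prod_{s=1}^L\prod_{i\in I_s}\varphi(y\cdot M_i)\le\prod_{s=1}^L\Big(E_y\prod_{i\in I_s}\varphi(y\cdot M_i)^L\Big)^{1/L}=\lambda^d.$$
The equality holds because a nonsingular integer matrix preserves the uniform measure on the torus. Multiplying over $l$ gives at most $\lambda^{\theta t^2/2}\le e^{-2Bt^2}$. Adding the two contributions proves the lemma. ∎
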